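\documentclass[final,3p,times,authoryear]{elsarticle}

\usepackage{amssymb,amsmath,amsthm,enumitem,bbm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\PP}{\mathrm{P}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{frontmatter}

\title{A rank test of stochastic dominance that adapts to the contact set without estimating it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Contact set tests of stochastic dominance rely on a threshold that must drift with the sample size. We construct a rank test of first-order dominance that needs no threshold, no lower bound on the critical value, and no resampling. Its p-value is a conditional probability along the solution curve of a differential equation started at the data. We assume continuous marginals, and either independent samples or matched pairs whose copula stays away from perfect dependence along the diagonal. The test then controls asymptotic size uniformly over the null, has limiting null rejection probability equal to the nominal level whenever the contact set has positive measure, and is consistent. With independent samples and a regular contact set it is fully efficient relative to the Neyman-Pearson envelope, as the level tends to zero, against every local alternative with bounded scores. The modified Wilcoxon-Mann-Whitney test can be fully efficient for only one shape of violation on the contact set. The size and consistency results extend to compact, asymptotically Gaussian families of inequalities with positive variances and arbitrary correlations.
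\end{abstract}

\begin{keyword}
Conditional inference \sep Contact set \sep Moment inequalities \sep Stochastic dominance \sep Wilcoxon-Mann-Whitney test

\JEL C12 \sep C14
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A hypothesis of stochastic dominance is a continuum of inequalities, and the null distribution of a test statistic depends on which of them bind. The tests of \citet{M89}, \citet{ST96} and \citet{BD03} are calibrated as if all of them did. They lose power when some are slack. \citet{LMW05} addressed this by subsampling, and \citet{LSW10} by estimating the contact set, meaning the set on which the inequalities bind. The second approach is now standard. It has a close relative in the recentering method of \citet{DH16} and a general theory in \citet{FS19}. \citet{BC22} combined it with the one-sided Wilcoxon-Mann-Whitney (WMW) statistic to obtain a rank test for independent samples and matched pairs. The limiting rejection probability of their modified WMW test equals the nominal level on the \emph{boundary of the null}, that is, at every null distribution whose contact set has positive measure.

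Contact set estimation leaves two difficulties. The first is the threshold that defines the estimate. Theory restricts only the rate at which it drifts with the sample size, and the modified WMW test with a fixed threshold is not asymptotically calibrated even when the two distributions are equal. The second arises when the contact set has measure zero, so that the statistic and the critical value both vanish. Size control is then proved by placing a positive floor under the critical value, as in \citet{AS13} and \citet{DH16}, or by excluding such cases. \citet{BC22} choose the threshold by simulation, and recommend dropping the floor on the same basis.

With finitely many inequalities there is another route. The conditional chi-squared tests of \citet{AZCG20} and \citet{CS23} adapt to slack inequalities without a threshold. They are, however, finite-dimensional constructions: they invert a covariance matrix and count active constraints.

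This article gives a conditional test that works for a continuum of inequalities. We pass a curve through the data by solving an ordinary differential equation, and ask how far along this curve the data lie. The curve has two useful features. The conditional density along it is explicit, and contains no inverse or determinant. Moreover, slack inequalities can only shift the conditional distribution away from rejection. In a Gaussian model the resulting p-value is therefore valid in finite samples, for any covariance matrix (Proposition~\ref{prop:gauss}).

Our main result, Proposition~\ref{prop:main}, concerns a rank version of this p-value. We assume continuous marginals and, with matched pairs, a uniform version of the copula condition of \citet{BC22}. The test controls asymptotic size uniformly over all pairs of marginals satisfying the null, however small the contact set. It is asymptotically exact everywhere on the boundary of the null, and it is consistent. To our knowledge no earlier test of stochastic dominance has these properties without a drifting tuning sequence. The statistic contains one scale constant, and all results hold for every fixed value of it.

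The test also has an optimality property that the modified WMW test lacks. Suppose that the samples are independent and that the contact set is regular, for instance a finite union of intervals. Proposition~\ref{prop:power} shows that, as the level tends to zero, the test is as efficient against every local alternative with bounded scores as the best test designed for that alternative. This includes alternatives at which the distributions cross. For matched pairs we prove a weaker bound on efficiency.

The test is constructed in Section~\ref{sec:test}. Its asymptotic properties are stated in Section~\ref{sec:asy}, together with an extension to other families of inequalities. Section~\ref{sec:relation} compares it with earlier tests, and Section~\ref{sec:final} notes what is left open. Proofs are in Section~\ref{sec:proofs}.

\section{The flow p-value}
\label{sec:test}

\subsection{Distributional assumptions and sampling frameworks}

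We observe samples $\{X_i^1\}_{i=1}^{n_1}$ and $\{X_i^2\}_{i=1}^{n_2}$ from cumulative distribution functions (cdfs) $F_1$ and $F_2$. The sample sizes are indexed by $n=n_2$, and we put
\[
N=n_1+n_2,\qquad \lambda_n=n_2/N,\qquad T_n=n_1n_2/N .
\]
For $u\in[0,1]$ we write $\bar u=\min\{u,1-u\}$. A constant $c_0>0$ is fixed throughout; the test does not use it.

\begin{assumption}\label{ass:data}
$F_1$ and $F_2$ are continuous, and one of the following holds.
\begin{enumerate}[label=\upshape(\roman*)]
\item (\emph{Independent sampling.}) The two samples are independent, each is iid, and $\lambda_n\to\lambda\in(0,1)$.
\item (\emph{Matched pairs.}) $n_1=n_2$, so that $\lambda_n=\lambda=1/2$. The pairs $(X_i^1,X_i^2)$ are iid, and their copula $C$ satisfies $u-C(u,u)\geq c_0\bar u$ for all $u\in[0,1]$.
\end{enumerate}
\end{assumption}

The copula condition holds for some $c_0$ if $C(u,u)<u$ on $(0,1)$ and both tail dependence coefficients are less than one. Every Gaussian copula with correlation less than one qualifies. Unlike \citet{BC22}, we exclude atoms but do not require the P-P curve $R=F_1\circ F_2^{-1}$ to be absolutely continuous.

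The hypotheses are
\[
\mathrm H_0:F_1(x)\leq F_2(x)\text{ for all }x;\qquad \mathrm H_1:F_1(x)>F_2(x)\text{ for some }x.
\]
Within either sampling framework, $\mathcal P_0$ denotes the set of all distributions satisfying Assumption~\ref{ass:data} and $\mathrm H_0$. We say that the contact set has positive measure if $\{x:F_1(x)=F_2(x)\}$ has positive $F_2$-probability. Equivalently, $R(u)=u$ on a set of positive Lebesgue measure.

\subsection{Construction in a Gaussian model}

Let $z$ be a real function on a set $\mathcal U$, let $\Sigma$ be a positive semidefinite kernel on $\mathcal U$, and let $\nu$ be a nonzero nonnegative measure on $\mathcal U$ with finite support. Think of $z$ as a noisy observation, with covariance $\Sigma$, of a function that is nonpositive under the null. For a signed measure $\kappa$ write
\[
\ip{\kappa}{z}=\int z\,\dd\kappa,\qquad \Sigma\kappa(u)=\int\Sigma(u,v)\,\kappa(\dd v),\qquad \|\kappa\|_\Sigma^2=\ip{\kappa}{\Sigma\kappa},\qquad \sigma^2(u)=\Sigma(u,u).
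\]
The measure with density $f$ with respect to $\nu$ is written $f\nu$.

Define signed measures $\kappa_t$ and functions $z_t$ by the finite-dimensional differential equation
\begin{equation}\label{eq:flow}
\dot\kappa_t=\mathrm e^{z_t}\nu,\qquad z_t=z+\Sigma\kappa_t,\qquad \kappa_0=0.
\end{equation}
The maximal solution exists on an interval $(-\infty,t_+)$ with $0<t_+\leq\infty$; see Section~\ref{sec:pfgauss}. We call $t\mapsto z_t$ the flow line through $z$. Put
\begin{equation}\label{eq:J}
J(t)=\exp\Bigl\{-\ip{\kappa_t}{z-\sigma^2}-\tfrac12\|\kappa_t\|_\Sigma^2\Bigr\},\qquad
I_-=\int_{-\infty}^0J(t)\,\dd t,\qquad I_+=\int_0^{t_+}J(t)\,\dd t .
\end{equation}
The \emph{flow p-value} is
\[
p(z,\Sigma,\nu)=\frac{I_+}{I_-+I_+},
\]
with $p=1$ if $I_+=\infty$. Multiplying $\nu$ by a positive constant only rescales time, and leaves $p$ unchanged.

\begin{proposition}\label{prop:gauss}
Let $\theta:\mathcal U\to(-\infty,0]$.
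\begin{enumerate}[label=\upshape(\roman*)]
\item For every $z$ we have $p(\theta+z,\Sigma,\nu)\geq p(z,\Sigma,\mathrm e^\theta\nu)$.
\item Let $Z$ be centered Gaussian with covariance $\Sigma$, and suppose that $\ip{\nu}{\sigma^2}>0$. Then $p(Z,\Sigma,\nu)$ is uniformly distributed on $(0,1)$. Consequently $\PP\bigl(p(\theta+Z,\Sigma,\nu)\leq\alpha\bigr)\leq\alpha$ for all $\alpha\in(0,1)$.
\end{enumerate}
\end{proposition}

Part (i) explains why no contact set need be estimated. The p-value on its right-hand side is that of an oracle who knows $\theta$, removes it from the data, and discounts each inequality by the factor $\mathrm e^\theta$. By part (ii) the oracle's p-value is exactly uniform. The gap between the two sides is governed by $|\theta|\mathrm e^\theta$, which is small both where an inequality binds and where it is very slack.

With a single inequality, $p=1-\Phi(z/\sigma)$, where $\Phi$ is the standard normal cdf.

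\subsection{Construction of the rank test}

Let $\hat F_1$ and $\hat F_2$ be the empirical cdfs, and define
\[
\hat D=T_n^{1/2}(\hat F_1-\hat F_2),\qquad \hat H=\lambda_n\hat F_1+(1-\lambda_n)\hat F_2 .
\]
Thus $\hat D$ is the scaled height of the P-P plot above the 45-degree line. For $x\leq y$ put
\[
\hat\Sigma(x,y)=\hat\Sigma(y,x)=\frac1N+\begin{cases}\hat H(x)(1-\hat H(y))&\text{with independent samples,}\\[2pt]
N^{-1}\,\#\{i:X_i^1\wedge X_i^2\leq x,\ X_i^1\vee X_i^2>y\}&\text{with matched pairs.}\end{cases}
\]
The term $1/N$ keeps the estimated variances positive. Fix any $\beta>0$, for instance $\beta=1$. Our test rejects $\mathrm H_0$ at level $\alpha$ when $\hat p\leq\alpha$, where
\[
\hat p=p\bigl(\beta\hat D,\ \beta^2\hat\Sigma,\ \dd\hat H\bigr).
\]

The three arguments are evaluated only at sample points, so $\hat p$ depends on the observations only through their pooled ranks. After sorting, the right-hand side of \eqref{eq:flow} can be evaluated in $O(N)$ operations using cumulative sums.

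The test may be viewed as a tilted version of the classical WMW test. In the absence of ties, $\int\hat D\,\dd\hat H$ is an affine function of the Mann-Whitney count. Conditioning on the straight line through $\hat D$ in the direction $\hat\Sigma\,\dd\hat H$ yields the normal p-value for that statistic. Equation \eqref{eq:flow} bends the line by giving more weight to points where the P-P plot is high. The constant $\beta$ sets the strength of this tilt. Like the exponent in an $L^p$ statistic, it selects one member of a family of tests, and it does not depend on $n$.

\section{Asymptotic properties}
\label{sec:asy}

\subsection{Size and consistency}

\begin{proposition}\label{prop:main}
Suppose that Assumption~\ref{ass:data} is satisfied. Let $\beta>0$ and $\alpha\in(0,1)$.
\begin{enumerate}[label=\upshape(\roman*)]
\item $\limsup_{n\to\infty}\sup_{\PP\in\mathcal P_0}\PP(\hat p\leq\alpha)\leq\alpha$.
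\item At every fixed distribution satisfying $\mathrm H_0$ whose contact set has positive measure, $\PP(\hat p\leq\alpha)\to\alpha$.
\item At every fixed distribution satisfying $\mathrm H_1$, $\PP(\hat p\leq\alpha)\to1$.
\end{enumerate}
\end{proposition}

Part (i) covers contact sets that are empty, have measure zero, or change with $n$. In such cases the oracle weights of Proposition~\ref{prop:gauss} may concentrate near isolated points, or in the tails where all variances vanish. A floor on the critical value is unnecessary for two reasons. First, the p-value is unchanged when the weights are renormalized. Second, $F_1-F_2$ is Lipschitz on the scale of the pooled distribution, so the oracle weights are always spread over at least of the order of $n^{1/2}$ observations.

Part (ii) is a statement about fixed distributions. The test is not uniformly similar on the boundary, a requirement shown by \citet{A12} to entail poor power in moment inequality problems.

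\subsection{Local power}
\label{sec:power}

Fix continuous cdfs $F_1\leq F_2$. Applying $\lambda F_1+(1-\lambda)F_2$ to the data is almost surely one-to-one and preserves ranks, so we may assume that this mixture is uniform on $[0,1]$. The contact set is then
\[
B=\{u\in[0,1]:F_1(u)=F_2(u)\}.
\]
For $s>0$ let $\PP_{n,s}$ have marginals
\[
\dd F_{j,n}=(1+sT_n^{-1/2}\psi_j)\,\dd F_j,\qquad j\in\{1,2\},
\]
and, with matched pairs, a fixed copula $C$. The direction of departure from the null is
\[
h(u)=\int_0^u\psi_1\,\dd F_1-\int_0^u\psi_2\,\dd F_2 .
\]

\begin{assumption}\label{ass:local}
The scores $\psi_j$ are bounded, $\int\psi_j\,\dd F_j=0$, and $\max_Bh>0$. The contact set is \emph{regular}: every neighborhood of every point of $B\cap(0,1)$ meets $B$ in a set of positive Lebesgue measure.
\end{assumption}

Let $G$ be the smallest concave function on $[0,1]$ with $G\geq h$ on $B$. Define
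\[
d=\Bigl(\int_0^1G'(u)^2\,\dd u\Bigr)^{1/2},\qquad d_0=\sup_{u\in B\cap(0,1)}\frac{h(u)}{\sqrt{u-C(u,u)}},\qquad q_\alpha=\Phi^{-1}(1-\alpha),
\]
where $C$ is the product copula if the samples are independent.

\begin{proposition}\label{prop:power}
Suppose that Assumptions~\ref{ass:data} and~\ref{ass:local} are satisfied, and let $\beta>0$.
\begin{enumerate}[label=\upshape(\roman*)]
\item With independent samples, every sequence of tests $\phi_n$ with $\limsup_n\sup_{\mathcal P_0}\EE\phi_n\leq\alpha$ satisfies
\[
\limsup_{n\to\infty}\EE_{n,s}\phi_n\leq\Phi(sd-q_\alpha).
\]
\item With independent samples, for every $\epsilon>0$,
\[
\lim_{s\to\infty}\liminf_{n\to\infty}\PP_{n,s}\Bigl(\hat p\leq\exp\{-(1-\epsilon)s^2d^2/2\}\Bigr)=1 .
\]
\item With matched pairs, the conclusion of \textup{(ii)} holds with $d_0$ in place of $d$.
\end{enumerate}
\end{proposition}

Parts (i) and (ii) match, because $q_\alpha^2\sim2\log(1/\alpha)$ as $\alpha\downarrow0$. At $s=(1-\epsilon)q_\alpha/d$ the limiting power of every valid test tends to zero with $\alpha$. This is so even for tests that are given $F_1$, $F_2$, $\psi_1$ and $\psi_2$. At $s=(1+\epsilon)q_\alpha/d$ the limiting power of our test tends to one. Its limiting Pitman efficiency relative to the power envelope, in the sense of \citet{W76}, is therefore one in every direction $h$.

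\subsection{Other families of inequalities}

The flow p-value is not specific to first-order dominance. In the next assumption $\rightsquigarrow$ denotes convergence in distribution under the uniform norm, and the data generating process may change with $n$.

\begin{assumption}\label{ass:general}
$\mathcal U$ is a compact metric space, and $\nu_n$ are nonrandom probability measures on $\mathcal U$ with finite support. We observe $D_n=\theta_n+Z_n$, where $\theta_n$ is nonrandom and $Z_n\rightsquigarrow Z$. The process $Z$ is centered Gaussian with continuous paths, and its covariance $\Sigma$ has $\Sigma(u,u)>0$ for all $u$. We also observe positive semidefinite kernels $\hat\Sigma_n$ converging uniformly in probability to $\Sigma$.
\end{assumption}

\begin{proposition}\label{prop:general}
Suppose that Assumption~\ref{ass:general} is satisfied. Let $p_n=p(D_n,\hat\Sigma_n,\nu_n)$ and $\alpha\in(0,1)$.
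\begin{enumerate}[label=\upshape(\roman*)]
\item If $\theta_n\leq0$ then $\limsup_n\PP(p_n\leq\alpha)\leq\alpha$.
\item If $\theta_n\leq0$, $\liminf_n\ip{\nu_n}{\mathrm e^{\theta_n}}>0$ and $\ip{\nu_n}{|\theta_n|\mathrm e^{\theta_n}}\to0$, then $\PP(p_n\leq\alpha)\to\alpha$.
\item If $\ip{\nu_n}{\mathrm e^{\theta_n}}\to\infty$ then $\PP(p_n\leq\alpha)\to1$.
\end{enumerate}
\end{proposition}

The grid carrying $\nu_n$ may be refined at any rate, and $\Sigma$ may be singular or have negative entries. Part (i) gives uniform size control over any class of null distributions in which every sequence has a subsequence satisfying Assumption~\ref{ass:general}. Proposition~\ref{prop:main} is not a special case, because there the weights are random and the variances vanish in the tails.

\section{Relation to earlier tests}
\label{sec:relation}

Consider first the modified WMW test, with independent samples and under the assumptions of \citet{BC22}. Their results, together with Le Cam's third lemma, show that its limiting power under $\PP_{n,s}$ is
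\[
\PP\Bigl(\int_B(\mathcal B+sh)_+\,\dd u>c_{1-\alpha}\Bigr).
\]
Here $\mathcal B$ is a Brownian bridge and $c_{1-\alpha}$ is the $(1-\alpha)$-quantile of $\int_B\mathcal B_+\,\dd u$. Put
\[
V(u)=\int_B(u\wedge v-uv)\,\dd v,\qquad \omega^2=\mathrm{Var}\int_B\mathcal B\,\dd u=\int_0^1V'(u)^2\,\dd u,\qquad d_{\mathrm W}=\frac1\omega\int_Bh_+\,\dd u .
\]
We have $c_{1-\alpha}\geq q_\alpha\omega$ and $(\mathcal B+sh)_+\leq\mathcal B_++sh_+$. Hence the limiting power at $s=(1-\epsilon)q_\alpha/d_{\mathrm W}$ tends to zero with $\alpha$. Moreover,
\[
\int_Bh_+\,\dd u\leq\int_BG\,\dd u=\int_0^1G'V'\,\dd u\leq d\,\omega .
\]
Thus $d_{\mathrm W}<d$ unless $h$ is proportional to $V$ on $B$. In every other direction the modified WMW test is strictly less efficient than ours, in the sense of Section~\ref{sec:power}.

The same reasoning applies to a Kolmogorov-Smirnov test that is given the true contact set. Its constant is $d_{\mathrm{KS}}=\max_Bh/\max_B\sqrt{u-C(u,u)}$, which never exceeds $d_0$. So our test is at least as efficient as that test with matched pairs as well.

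As an example with crossing distributions, take independent samples and $F_1=F_2$. Let $h$ interpolate linearly the values $0,1,-1,0$ at $u=0,\frac14,\frac34,1$. Then $d^2=16/3$, $d_{\mathrm{KS}}^2=4$ and $d_{\mathrm W}^2=3/4$. In the limit of small levels the modified WMW test needs at least $64/9$ times as many observations as ours.

Full efficiency in all directions was obtained for the null $F_1=F_2$ by \citet{DL03}, using data-driven smooth tests and the related notion of intermediate efficiency. \citet{ILC18} use that notion to compare weighted and unweighted Kolmogorov-Smirnov statistics. In Proposition~\ref{prop:power} the null is the whole dominance cone, and the envelope changes with the contact set.

The closest antecedent of Proposition~\ref{prop:gauss} is Theorem~1 of \citet{CS23}. For finitely many inequalities and a nonsingular covariance matrix of the moments, their refined test is valid in the Gaussian model, is exact when all inequalities bind, and ignores very slack inequalities. Its validity rests on conditioning on rays normal to the null polyhedron. The conditional test of \citet{ARP23}, also for finitely many inequalities, shares these properties. Conditioning on a ray goes back at least to \citet{FM85}. We replace rays by smooth curves whose conditional density has a nondegenerate limit as the grid is refined. \citet{AB12} and \citet{RSW14} allow fixed tuning parameters for finitely many inequalities by adding a size correction. The derivative $-J'(0)$ is a smoothly weighted sum with a centering term, and resembles the statistic of \citet{CS14}; their normal approximation requires a diverging tuning sequence.

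Decomposing a measure along a family of curves is not new. It is the stratification method of \citet{DLS98}, and \citet{RV18} use the same Liouville weight along flow lines for importance sampling. What we add is the use of such a decomposition to test inequalities, the choice of a flow for which Proposition~\ref{prop:gauss}(i) holds, and the asymptotic theory.

\section{Final remarks}
\label{sec:final}

Exactness on the boundary of the null has been the main reason for estimating a contact set. Under Assumption~\ref{ass:data} it can be had from one fixed functional of the ranks, along with uniform size control.

Our results for the rank test are asymptotic, and we report no simulations. The efficiency comparison concerns small levels, and does not rank tests at a conventional level such as $5\%$. At such a level power will depend on $\beta$. We have not shown full efficiency with matched pairs, or that our test dominates the modified WMW test in that framework. Finally, Proposition~\ref{prop:general} applies to higher-order dominance only on ranges where variances are bounded away from zero.

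\section{Proofs}
\label{sec:proofs}

Proposition~\ref{prop:gauss} is proved in Section~\ref{sec:pfgauss}. Section~\ref{sec:det} collects deterministic bounds, which are used to prove Proposition~\ref{prop:general} in Section~\ref{sec:pfgeneral}. Proposition~\ref{prop:main} is proved in Sections~\ref{sec:stab}--\ref{sec:pfmain}, and Proposition~\ref{prop:power} in Section~\ref{sec:pfpower}. We write $a\lesssim b$ if $a$ is at most a constant multiple of $b$, and use $c,c'$ for positive constants that may change from line to line. These constants never depend on $n$, $t$, $j$ or $\kappa$.

\subsection{Conditioning on a flow line}
\label{sec:pfgauss}

Let $A_t=\ip{\nu}{\mathrm e^{z_t}}$ be the total mass of $\dot\kappa_t$. Differentiating gives
\begin{equation}\label{eq:basic}
\dot A_t=\|\mathrm e^{z_t}\nu\|_\Sigma^2\geq0,\qquad \ddot A_t=2\ip{\mathrm e^{z_t}\nu}{\dot z_t^2}\geq0,\qquad (\log J)'(t)=-\ip{\mathrm e^{z_t}\nu}{z_t-\sigma^2}.
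\end{equation}
In particular $A_t\leq A_0$ for $t\leq0$, so the solution exists for all negative times. If $\dot A_0>0$ then $A_t\to\infty$ as $t\uparrow t_+$. When $t_+=\infty$ this follows from convexity, and when $t_+<\infty$ from the maximality of the solution.

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
The triples $(\theta+z,\Sigma,\nu)$ and $(z,\Sigma,\mathrm e^\theta\nu)$ give the same equation for $\kappa_t$. Their weights, $J$ and $J^0$ say, satisfy
\begin{equation}\label{eq:tilt}
J(t)=J^0(t)\exp\{-\ip{\kappa_t}{\theta}\}.
\end{equation}
The measure $\kappa_t$ has the sign of $t$. Hence $J\geq J^0$ for $t>0$ and $J\leq J^0$ for $t<0$, which proves (i).

For (ii), restrict everything to the support of $\nu$. Write $\Sigma=WW^\top$, where $W$ has full column rank $k\geq1$. Then $Z=Wx$, where $x$ has the standard normal density $\varphi$ on $\mathbb R^k$. The function $A(x)=\ip{\nu}{\mathrm e^{Wx}}$ is strictly convex, so it has at most one critical point. The curve $x_t=x+W^\top\kappa_t$ solves $\dot x_t=\nabla A(x_t)$, and the divergence of $\nabla A$ at $x_t$ is $\ip{\dot\kappa_t}{\sigma^2}$. Liouville's formula gives $\det(\partial x_t/\partial x)=\exp\ip{\kappa_t}{\sigma^2}$. The weight \eqref{eq:J} for the flow started at $x$ is therefore
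\begin{equation}\label{eq:liouville}
J_x(t)=\frac{\varphi(x_t)}{\varphi(x)}\det\frac{\partial x_t}{\partial x},\qquad\text{and so}\qquad J_{x_t}(t')=\frac{J_x(t+t')}{J_x(t)}.
\end{equation}

Fix $a>A(0)$ and let $\mathcal S=\{A=a\}$, a smooth hypersurface. Every nonconstant orbit meets $\mathcal S$ exactly once. Indeed, $A$ increases strictly along the orbit and tends to infinity. If $A(x_{-t})\geq a$ for all $t>0$, then convexity would give
\[
\frac{\dd}{\dd t}\tfrac12|x_{-t}|^2=-\nabla A(x_{-t})^\top x_{-t}\leq A(0)-a<0\quad\text{for all }t>0,
\]
which is impossible.

Thus $(y,t)\mapsto y_t$, for $y\in\mathcal S$ and $t<t_+(y)$, is a smooth bijection onto the set of noncritical points. By \eqref{eq:liouville}, the Gaussian measure in these coordinates is $\varphi(y)|\nabla A(y)|J_y(t)\,\dd y\,\dd t$, where $\dd y$ is surface measure. Hence $J_y$ is integrable for almost every $y$, and the conditional density of $t$ given $y$ is proportional to $J_y$. By the second identity in \eqref{eq:liouville}, the p-value at $y_t$ is $\int_t^{t_+}J_y\big/\int_{-\infty}^{t_+}J_y$. This is the conditional survival function of $t$, so it is uniform. The last assertion follows by applying this result with $\mathrm e^\theta\nu$ in place of $\nu$, and using (i).
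\end{proof}

\subsection{Deterministic bounds}
\label{sec:det}

In this subsection $K\geq1$ is a constant, on which other constants may depend.

\begin{lemma}\label{lem:forward}
If $\nu(\mathcal U)\leq1$, $\sigma^2\leq K$ and $\dot A_0\geq1/K$, then $\int_{\{t>0:A_t>M\}}J(t)\,\dd t\lesssim1/M$ for all $M>0$.
\end{lemma}
\begin{proof}
Since $(1+K-y)\mathrm e^y\leq\mathrm e^K$ for all real $y$, \eqref{eq:basic} gives $(\log J)'\leq\mathrm e^K-A_t$. For $t>0$ let $m=\int_0^tA_{t'}\,\dd t'$. By convexity $m\geq t^2/(2K)$, so $J(t)\leq\exp\{\mathrm e^K\sqrt{2Km}-m\}$. This is integrable in $m$, and $\dd t\leq\dd m/M$ on the range of integration.
\end{proof}

\begin{lemma}\label{lem:drift}
Let $\nu_n$ be finitely supported probability measures, let $\theta_n\leq0$, and put $\rho_n=\mathrm e^{\theta_n}\nu_n$. Suppose that $|z_n|\leq K$, $\sigma_n^2\leq K$, $\|\mathrm e^{z_n}\rho_n\|_{\Sigma_n}^2\geq1/K$ and $\ip{\rho_n}{|\theta_n|}\to0$. Suppose also that the weights $J_n^0$ of $(z_n,\Sigma_n,\rho_n)$ satisfy
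\begin{equation}\label{eq:backtail}
\lim_{M\to\infty}\limsup_{n\to\infty}\int_{-\infty}^{-M}J_n^0(t)\,\dd t=0 .
\end{equation}
Then $p(\theta_n+z_n,\Sigma_n,\nu_n)-p(z_n,\Sigma_n,\rho_n)\to0$.
\end{lemma}
\begin{proof}
The two flows share $\kappa_t$ and $A_t$. Let $J_n$ be the weight of the first, and fix $M\geq\mathrm e^K$. On $\{t\geq-M:A_t\leq M\}$ we have $|t|\leq KM$, and $\kappa_t$ has total variation at most $KM^2$. On this set, therefore, $J_n^0$ and the density of $\kappa_t$ with respect to $\rho_n$ are bounded uniformly in $n$. By \eqref{eq:tilt}, $J_n-J_n^0\to0$ uniformly there.

The integrals of $J_n$ and $J_n^0$ over $\{A_t>M\}$ are $\lesssim1/M$ by Lemma~\ref{lem:forward}. Those over $(-\infty,-M)$ are controlled by \eqref{eq:backtail}, since $J_n\leq J_n^0$ there. Finally $J_n^0\geq c$ on $[-1,0]$, so the denominators of the p-values are bounded away from zero.
\end{proof}

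For the next lemma we parametrize negative times by the mass $m$ of $-\kappa_t$, and put $L(m)=\log A_t$. If $\sigma^2\leq K$ then $L(m)\geq L(0)-Km$. Since $\dd m=A_t\,\dd|t|$, the mass then ranges over all of $[0,\infty)$.

\begin{lemma}\label{lem:power}
If $\nu$ is a probability measure, $\sigma^2\leq K$ and $L(0)>K$, then
\[
\frac1{p(z,\Sigma,\nu)}\geq(L(0)-K)\int_0^\infty\exp\Bigl\{\int_0^m(L(m')-K)\,\dd m'\Bigr\}\,\dd m\geq\frac{(L(0)-K)^2}{K}.
\]
\end{lemma}
\begin{proof}
Jensen's inequality gives $\ip{\mathrm e^{z_t}\nu}{z_t}\geq A_t\log A_t$, so $(\log J)'\leq-A_t(\log A_t-K)$. For positive times this yields $I_+\leq1/\{A_0(L(0)-K)\}$. For negative times it yields $\log J\geq\int_0^m(L-K)$, and there $\dd|t|\geq\dd m/A_0$. The first inequality follows from $1/p\geq I_-/I_+$. For the second, restrict the integral to $m\leq(L(0)-K)/K$, where $L\geq K$.
\end{proof}

\begin{lemma}\label{lem:ode}
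Let $\mathcal U$ be a compact metric space. Let $\mathcal L_n$ be uniformly bounded linear operators on the bounded functions on $\mathcal U$. Suppose that, for each continuous $\chi$, $\mathcal L_n\chi$ converges uniformly to a continuous function $\mathcal L\chi$. Let $z_n\to z$ uniformly, with $z$ continuous. Let $z_{n,t}$ and $z_t$ solve $\dot z_{n,t}=\mathcal L_n\mathrm e^{z_{n,t}}$ and $\dot z_t=\mathcal L\mathrm e^{z_t}$, starting from $z_n$ and $z$. Then, on every compact time interval on which $z_t$ exists, $z_{n,t}$ exists for large $n$ and converges uniformly to $z_t$.
\end{lemma}
\begin{proof}
On such an interval the functions $\mathrm e^{z_t}$ form a compact set, so $(\mathcal L_n-\mathcal L)\mathrm e^{z_t}\to0$ uniformly in $t$. Apply Gronwall's inequality up to the first time at which $\sup|z_{n,t}-z_t|=1$.
\end{proof}

\subsection{Families of inequalities with positive variances}
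\label{sec:pfgeneral}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Assertion (iii) follows from Lemma~\ref{lem:power}, because $L(0)\geq\log\ip{\nu_n}{\mathrm e^{\theta_n}}-\sup|Z_n|$.

For the other assertions let $\mu_n$ be $\mathrm e^{\theta_n}\nu_n$ normalized to have mass one. Passing to a subsequence, assume that $\mu_n\to\mu$ weakly. Almost every path $z$ of $Z$ has two properties.

First, $z$ is a uniform limit of functions $\Sigma\eta$, with $\eta$ a finitely supported signed measure. This is because the support of a Gaussian measure is the closure of its reproducing kernel Hilbert space.

Second, $\|\mathrm e^z\mu\|_\Sigma>0$. To see this, take $u_0$ in the support of $\mu$ and write $Z=Z'+\zeta\Sigma(u_0,\cdot)$, with $\zeta$ a nondegenerate normal variable independent of $Z'$. The quantity $\Sigma(\mathrm e^Z\mu)(u_0)$ is strictly increasing in $\zeta$, so it is almost surely nonzero. Now use the Cauchy-Schwarz inequality.

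Fix such a path. Let $z_n\to z$ and $\Sigma_n\to\Sigma$ uniformly, with $\Sigma_n$ positive semidefinite. We claim that $p(z_n,\Sigma_n,\mu_n)$ converges to a limit $\Psi(z)$ that does not depend on the choice of $z_n$ and $\Sigma_n$. Apply Lemma~\ref{lem:ode} with $\mathcal L_n\chi=\Sigma_n(\chi\mu_n)$. By \eqref{eq:basic}, the weights $J_n$ converge locally uniformly on the interval $(-\infty,t_+)$ of the limit flow. Along that flow $A_t\to\infty$ as $t\uparrow t_+$, so Lemma~\ref{lem:forward} controls the integrals over the remaining positive times.

For negative times choose $c>0$ and $\eta$ such that $\sigma_n^2\geq2c$ and $|z_n-\Sigma_n\eta|\leq c$ for large $n$. Let $-\kappa_t$ have mass $m$ and $\Sigma_n$-norm $r$. Then
\[
\log J_n(t)\leq r\|\eta\|_{\Sigma_n}-cm-r^2/2,\qquad A_t\geq\mathrm e^{-c'(1+r)} .
\]
Hence $J_n\,\dd|t|=J_n\,\dd m/A_t\lesssim\mathrm e^{-cm}\,\dd m$. Since $r\lesssim m$, the lower bound on $A_t$ also shows that $m\to\infty$ as $t\to-\infty$, uniformly in $n$. This proves \eqref{eq:backtail} and the claim.

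Taking $z_n=Z$ and $\Sigma_n=\Sigma$, we see from Proposition~\ref{prop:gauss}(ii) that $\Psi(Z)$ is uniform. By the almost sure representation theorem \citep[Theorem~1.10.4]{VW96}, $p(Z_n,\hat\Sigma_n,\mu_n)$ converges in distribution to $\Psi(Z)$. Assertion (i) now follows from Proposition~\ref{prop:gauss}(i). Assertion (ii) follows from Lemma~\ref{lem:drift}, because under its hypotheses the normalization of $\mu_n$ rescales time by a bounded factor.
\end{proof}

\subsection{Stability of the p-value when variances vanish in the tails}
\label{sec:stab}

For the rank test we need a version of the last argument in which the weights may escape to the endpoints of $(0,1)$. For $j\geq1$ let
\[
S_j=\{u:2^{-j-1}<\bar u\leq2^{-j}\},\qquad E_j=\{u:0<\bar u\leq2^{-j}\}.
\]
Note that $E_1=(0,1)$.

\begin{lemma}\label{lem:stab}
Let $z_n\to z$ uniformly on $[0,1]$ and $\Gamma_n\to\Gamma$ uniformly on $[0,1]^2$, where $z$ and $\Gamma$ are continuous and each $\Gamma_n$ is positive semidefinite. Write $\|\cdot\|$ for $\|\cdot\|_{\Gamma_n}$. Let $\nu_n$ be finitely supported measures on $(0,1)$ converging vaguely to a measure $\nu$, possibly zero or infinite. Suppose that $\|\nu_n\|\to1$ and $\ip{\nu_n}{z_n}\to\ell\in\mathbb R$. Suppose also that, for some constant $K$ and all $n$ and $j$:
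\begin{enumerate}[label=\upshape(\alph*)]
\item $0\leq\Gamma_n(u,v)\leq K\bar v$ and $|z_n(v)|\leq K\bar v^{1/3}$ for all $u\in[0,1]$ and all $v$ in the support of $\nu_n$;
\item $\kappa(S_j)\leq K2^{5j/9}\|\kappa\|$ for every nonnegative measure $\kappa$ on the support of $\nu_n$;
\item $|\ip{\one_{E_j}\nu_n}{z_n}|\leq K2^{2j/5}\|\one_{E_j}\nu_n\|$.
\end{enumerate}
Then $p(z_n,\Gamma_n,\nu_n)$ converges to a limit that depends only on $\Gamma$, $\nu$, $\ell$ and the restriction of $z$ to the support of $\nu$. Moreover, the weights of $(z_n,\Gamma_n,\nu_n)$ satisfy \eqref{eq:backtail}.
\end{lemma}
\begin{proof}
Summing (b) over the sets $S_j$ gives
\begin{equation}\label{eq:shellsums}
\int_{E_j}\bar v^{2/3}\,\dd\kappa\lesssim2^{-j/9}\|\kappa\|,\qquad \int_{(0,1)\setminus E_j}\bar v^{1/3}\,\dd\kappa\lesssim2^{2j/9}\|\kappa\| .
\end{equation}
Since $\Gamma_n\geq0$ on the support of $\nu_n$, the norm $\|\cdot\|$ is monotone on nonnegative measures carried by that support.

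\emph{Step 1: a bound on the weight.} Fix $n$ and $t$, and put $\kappa=|\kappa_t|$ and $r=r_t=\|\kappa\|$. For $t'$ between $0$ and $t$ we have $r_{t'}\leq r$. By (a) and the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:zt}
|z_{n,t'}(v)|\lesssim\bar v^{1/3}+r\bar v^{1/2}\quad\text{on the support of }\nu_n .
\end{equation}
Let $j\geq1$ be the smallest integer with $2^j\geq r^2$, so that $2^j\leq2(1+r)^2$. On $E_j$ we have $r\bar v^{1/2}\leq\min\{1,r^{2/3}\bar v^{1/3}\}$. The density $k=|\int_0^t\exp(z_{n,t'})\,\dd t'|$ of $\kappa$ with respect to $\nu_n$ therefore satisfies, on $E_j$,
\[
|t|\lesssim k(v),\qquad \bigl|k(v)-|t|\bigr|\lesssim(1+r)^{2/3}\bar v^{1/3}k(v).
\]
In particular $|t|\,\|\one_{E_j}\nu_n\|\lesssim r$. Using (a), (c) and \eqref{eq:shellsums},
\begin{align*}
|\ip{\kappa}{z_n}|&\lesssim\int_{(0,1)\setminus E_j}\bar v^{1/3}\,\dd\kappa+(1+r)^{2/3}\int_{E_j}\bar v^{2/3}\,\dd\kappa+|t|\,|\ip{\one_{E_j}\nu_n}{z_n}|\\
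&\lesssim r\bigl\{(1+r)^{4/9}+(1+r)^{2/3}+(1+r)^{4/5}\bigr\}.
\end{align*}
Also $\ip{\kappa}{\sigma_n^2}\lesssim r$, where $\sigma_n^2$ is the diagonal of $\Gamma_n$. Both bounds are of smaller order than $r^2$, so
\begin{equation}\label{eq:Jbound}
J_n(t)\lesssim\exp(-r_t^2/4).
\end{equation}

\emph{Step 2: tails of the integrals.} For $t<0$, \eqref{eq:zt} gives $r_t\geq|t|\mathrm e^{-c'(1+r_t)}\|\nu_n\|$. Hence $r_t\geq c\log|t|-c'$, and \eqref{eq:backtail} follows from \eqref{eq:Jbound}.

For $t>0$ the density of $\dot\kappa_t$ is nondecreasing in $t$ and at least $\mathrm e^{-K}$. Thus $r_t\geq ct$ and $\dot\kappa_t\geq\kappa_t/t$. Consequently $\dot r_t=\ip{\dot\kappa_t}{\Gamma_n\kappa_t}/r_t\geq r_t/t\geq c$. The integral of $J_n$ over all times after $t$ is therefore
\begin{equation}\label{eq:fwd}
\lesssim\int_{r_t}^\infty\mathrm e^{-r^2/4}\,\dd r,\qquad\text{where}\quad r_t\geq c\max\bigl\{t,\ \sup|z_{n,t}-z_n|\bigr\}.
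\end{equation}

\emph{Step 3: compact time intervals.} The bounds in (a) pass to the limit on the support of $\nu$. By \eqref{eq:shellsums}, the finite measures $\bar v^{2/3}\nu_n$ converge weakly to $\bar v^{2/3}\nu$. Lemma~\ref{lem:ode} thus applies with $\mathcal L_n\chi=\Gamma_n(\chi\nu_n)$ and $\mathcal L\chi=\Gamma(\chi\nu)$. The limit flow $z_t$ is nondecreasing in $t$, so it exists on an interval $(-\infty,t_+)$. Both $t_+$ and the restriction of $z_t$ to the support of $\nu$ depend on $z$ only through its restriction to that support.

By \eqref{eq:basic},
\begin{align*}
-(\log J_n)'(t)&=\ip{\nu_n}{z_n}+t\|\nu_n\|^2+\int_0^t\ip{\nu_n}{(\Gamma_n\nu_n)(\mathrm e^{z_{n,t'}}-1)}\,\dd t'\\
&\quad+\ip{\nu_n}{z_{n,t}(\mathrm e^{z_{n,t}}-1)-\sigma_n^2\mathrm e^{z_{n,t}}}.
\end{align*}
On a compact subinterval of $(-\infty,t_+)$ the functions $z_{n,t}$ are uniformly bounded, and hence so is $r_t$. We also have $\Gamma_n\nu_n(v)\lesssim\bar v^{1/2}$. By \eqref{eq:zt}, the integrands in the last two terms are $O(\bar v^{2/3})$ on the support of $\nu_n$. They converge uniformly to continuous limits, so the integrals converge. It follows that $J_n$ converges locally uniformly to a positive function determined by the quantities listed in the statement.

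As $t\uparrow t_+$, either $t\to\infty$ or $\sup|z_t-z|\to\infty$. Step 2 then shows that both integrals in \eqref{eq:J} converge to those of the limit weight, which are finite and positive.
\end{proof}

\subsection{Sampling behavior of the oracle weights}
\label{sec:sampling}

Here and in Section~\ref{sec:pfmain} we take $\beta=1$; other values change only constants. Fix an arbitrary sequence of distributions in $\mathcal P_0$, and suppress $n$ in $F_1$, $F_2$ and $C$. By rank invariance we may assume that $\lambda_nF_1+(1-\lambda_n)F_2$ is uniform on $[0,1]$. Then $F_1$ and $F_2$ have uniformly bounded densities. Put
\[
\Delta_n=F_1-F_2\leq0,\qquad \theta_n=T_n^{1/2}\Delta_n,\qquad Z_n=\hat D-\theta_n,\qquad \xi_{x,y}(u)=\one(x\leq u)-\one(y\leq u).
\]
With matched pairs let $\Pi_n$ and $\hat\Pi$ be the population and empirical laws of the pairs. With independent samples let $\Pi_n$ be Lebesgue measure on $[0,1]^2$ and let $\hat\Pi=\dd\hat H\otimes\dd\hat H$. In both frameworks
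\[
\hat\Sigma(u,v)=\frac1N+\frac12\int\xi(u)\xi(v)\,\dd\hat\Pi,\qquad\text{and we define}\qquad \Sigma_n(u,v)=\frac12\int\xi(u)\xi(v)\,\dd\Pi_n .
\]
A direct calculation gives
\begin{equation}\label{eq:cov}
\mathrm{Cov}(Z_n(u),Z_n(v))=\Sigma_n(u,v)-\gamma_n\Delta_n(u)\Delta_n(v),
\end{equation}
where $\gamma_n=1/2$ with matched pairs and $\gamma_n=\lambda_n(1-\lambda_n)$ otherwise.

Both kernels are nonnegative, and do not increase when the interval between their arguments is enlarged. The kernel $\Sigma_n$ is $1$-Lipschitz in each argument, and $\Sigma_n(u,v)\leq\bar v$. Moreover $\Sigma_n(u,u)\geq c\bar u$. With independent samples this is clear. With matched pairs, put $\delta=|\Delta_n(u)|/2$ and note that
\[
\Sigma_n(u,u)=u-C(u-\delta,u+\delta)\geq\max\{\delta,\ u-C(u,u)-\delta\}\geq c_0\bar u/2 .
\]
Each $S_j$ can therefore be covered by a bounded number of intervals $[a,b]$ with $\Sigma_n(a,b)\geq c2^{-j}$. Hence, for every nonnegative measure $\kappa$,
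\begin{equation}\label{eq:pop}
\kappa(S_j)\lesssim2^{j/2}\|\kappa\|_{\Sigma_n}.
\end{equation}
For each such interval, Chernoff's bound shows that $\hat\Sigma(a,b)<\Sigma_n(a,b)/4$ with probability at most $2\exp(-cn2^{-j})$. With probability approaching one this happens for no interval with $2^j\leq n^{9/10}$. Also $\kappa(0,1)\leq N^{1/2}\|\kappa\|_{\hat\Sigma}$, because $\hat\Sigma\geq1/N$. Thus, with probability approaching one,
\begin{equation}\label{eq:emp}
\kappa(S_j)\lesssim\min\{2^{5j/9},n^{1/2}\}\,\|\kappa\|_{\hat\Sigma}\quad\text{for all }j\geq1\text{ and all }\kappa\geq0 .
\end{equation}

We normalize the oracle weights by setting
\[
s_n=\|\mathrm e^{\theta_n}\dd u\|_{\Sigma_n},\qquad f_n=\mathrm e^{\theta_n}/s_n,\qquad \mu_n=f_n\,\dd u,\qquad \hat\mu_n=f_n\,\dd\hat H .
\]

\begin{lemma}\label{lem:weights}
Let $j\geq1$ satisfy $2^j\leq n^{1/2}$. Put $g=\one_{E_j}f_n$, $\rho=g\,\dd u$, $\hat\rho=g\,\dd\hat H$ and $\tau=\|\rho\|_{\Sigma_n}$. Then
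\begin{equation}\label{eq:flat}
\rho(0,1)\lesssim n^{1/4}\tau,\qquad \sup g\lesssim n^{3/4}\tau,\qquad \int\bar ug^2\,\dd u\lesssim n^{3/4}\tau^2,
\end{equation}
and
\[
\EE\bigl|\ip{\hat\rho-\rho}{Z_n}\bigr|+\EE\bigl|\|\hat\rho\|_{\hat\Sigma}-\tau\bigr|\lesssim n^{-1/8}\tau .
\]
\end{lemma}
\begin{proof}
The function $\log f_n$ has Lipschitz constant $O(n^{1/2})$. So $f_n$ varies by at most a bounded factor over intervals of length $2n^{-1/2}$. Let $i\geq j$ be the largest integer with $2^i\leq n^{1/2}$. Then $\rho(E_i)\lesssim\rho(S_i)$, and summing \eqref{eq:pop} over $S_j,\dots,S_i$ gives the first bound in \eqref{eq:flat}. Every point of $E_j$ lies in a subinterval of $E_j$ of length $n^{-1/2}$, so $\sup g\lesssim n^{1/2}\rho(0,1)$. This gives the second bound. The third follows because $\int\bar ug\,\dd u\lesssim\tau$ by \eqref{eq:pop}.

The data consist of $O(n)$ independent units, which are pairs or single observations. Write
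\[
\hat\rho-\rho=n^{-1}\sum_l\pi_l,\qquad Z_n=n^{-1/2}\sum_l\eta_l,
\]
where the centered signed measure $\pi_l$ and the centered function $\eta_l$ depend only on unit $l$. We have $|\eta_l|\lesssim1$ and $\EE\eta_l(u)^2\lesssim\bar u$. The total variation of $\pi_l$ is $\lesssim\sup g$, and its expectation is $\lesssim\rho(0,1)$. For nonrandom $\chi$,
\begin{equation}\label{eq:unit}
\EE\ip{\pi_l}{\chi}^2\lesssim\int\chi^2g^2\,\dd u .
\end{equation}

For $k\neq l$ the variable $\ip{\pi_l}{\eta_k}$ has conditional mean zero given either unit. Such variables are uncorrelated unless they involve the same two units. Treating the terms with $k=l$ separately, we obtain
\[
\EE|\ip{\hat\rho-\rho}{Z_n}|\lesssim n^{-1/2}\Bigl(\int\bar ug^2\,\dd u\Bigr)^{1/2}+n^{-1/2}\rho(0,1)\lesssim n^{-1/8}\tau .
\]

Next, $\hat\Pi$ is a nonrandom convex combination of point masses at couples $(X,Y)$ of observations, and $\EE\xi_{X,Y}(u)^2\lesssim\bar u$. Condition on the at most two units containing $X$ and $Y$, and apply \eqref{eq:unit} to the others. This gives
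\[
\EE\ip{\hat\rho-\rho}{\xi_{X,Y}}^2\lesssim n^{-1}\int\bar ug^2\,\dd u+n^{-2}\sup g^2\lesssim n^{-1/4}\tau^2 .
\]
Also $N^{-1}\EE\ip{\hat\rho-\rho}{1}^2\lesssim n^{-2}\sup g^2$. Therefore $\EE\|\hat\rho-\rho\|_{\hat\Sigma}\lesssim n^{-1/8}\tau$.

Finally,
\[
\|\rho\|_{\hat\Sigma}^2=\frac{\rho(0,1)^2}{N}+\int q\,\dd\hat\Pi,\qquad\text{where}\quad q(x,y)=\tfrac12\ip{\rho}{\xi_{x,y}}^2 .
\]
The first term is $\lesssim n^{-1/2}\tau^2$. We have $0\leq q\lesssim n^{1/2}\tau^2$ and $\int q\,\dd\Pi_n=\tau^2$. The second term is either a sample mean or a weighted V-statistic whose kernel vanishes on the diagonal. Its bias is $O(\tau^2/n)$, and its variance is $\lesssim n^{-1}\int q^2\,\dd\Pi_n\lesssim n^{-1/2}\tau^4$. Hence $\EE|\|\rho\|_{\hat\Sigma}-\tau|\lesssim n^{-1/4}\tau$, and the triangle inequality completes the proof.
\end{proof}

We will compare $Z_n$ with a process $Z_n^*$ that, given the data, is exactly Gaussian with covariance $\hat\Sigma$. Let $\zeta_0,\zeta_1,\dots$ be standard normal variables and let $\mathcal B$ be a Brownian bridge, all independent of each other and of the data. Put
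\[
Z_n^*=N^{-1/2}\zeta_0+\begin{cases}\mathcal B\circ\hat H&\text{with independent samples,}\\ N^{-1/2}\sum_{i=1}^n\zeta_i\,\xi_{X_i^1,X_i^2}&\text{with matched pairs.}\end{cases}
\]

\begin{lemma}\label{lem:conditions}
The processes $Z_n$ and $Z_n^*$ are asymptotically tight and equicontinuous on $[0,1]$. The triples $(Z_n,\hat\Sigma,\hat\mu_n)$ and $(Z_n^*,\hat\Sigma,\hat\mu_n)$ satisfy conditions \textup{(a)--(c)} of Lemma~\ref{lem:stab} with a random constant $K_n=O_{\PP}(1)$.
\end{lemma}
\begin{proof}
We use the following facts about the empirical cdf $\mathbb G_k$ of $k$ uniform variables \citep[Chapters~10 and~11]{SW86}. The process $k^{1/2}(\mathbb G_k(u)-u)$ is asymptotically equicontinuous, and the suprema over $(0,1)$ of
\[
\frac{\mathbb G_k(u)}{u},\qquad \frac{1-\mathbb G_k(u)}{1-u},\qquad \frac{k^{1/2}|\mathbb G_k(u)-u|}{\bar u^{1/3}}
\]
are $O_{\PP}(1)$. Because $F_1$ and $F_2$ are uniformly Lipschitz, these facts give the equicontinuity of $Z_n$ and the bound on $Z_n$ in (a).

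They also give the bound on $\hat\Sigma$ in (a). Indeed $\hat\Sigma(u,v)\leq1/N+\min\{\hat H(v),1-\hat H(v)\}$, and the largest value of $1/(N\bar v)$ over the sample points is $O_{\PP}(1)$.

With matched pairs we may write
\[
Z_n^*=N^{-1/2}\zeta_0+2^{-1/2}(W_1\circ\hat F_1-W_2\circ\hat F_2).
\]
Here $W_1$ and $W_2$ are standard Brownian motions interpolating the scaled partial sums of the $\zeta_i$, taken in the order of each sample. They are dependent, with $W_1(1)=W_2(1)$. In both frameworks, the H\"older continuity of order $1/3$ of Brownian paths now gives the equicontinuity of $Z_n^*$ and the bound on $Z_n^*$ in (a).

Condition (b) follows from \eqref{eq:emp}. The same inequality gives $\int\bar u^{1/3}\,\dd\kappa\lesssim n^{1/5}\|\kappa\|_{\hat\Sigma}$. Together with (a), this proves (c) for all $j$ with $2^j>n^{1/2}$.

For the remaining $O(\log n)$ values of $j$ we use the notation of Lemma~\ref{lem:weights}. With probability approaching one, $\|\hat\rho\|_{\hat\Sigma}\geq\tau/2$ for all of them. By that lemma and \eqref{eq:cov}, $\EE|\ip{\hat\rho}{Z_n}|\lesssim\tau$. Given the data, $\ip{\hat\rho}{Z_n^*}$ is centered normal with standard deviation $\|\hat\rho\|_{\hat\Sigma}$. Markov's inequality and the summability of $2^{-2j/5}$ complete the proof of (c).
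\end{proof}

\subsection{Rejection probabilities of the rank test}
\label{sec:pfmain}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Take any sequence in $\mathcal P_0$. By Proposition~\ref{prop:gauss}(i),
\[
\hat p\geq p_n^0,\qquad\text{where}\quad p_n^0=p(Z_n,\hat\Sigma,\hat\mu_n).
\]
To prove (i) it suffices to show that every subsequence has a further subsequence along which $p_n^0$ is asymptotically uniform.

By the Arzel\`a-Ascoli theorem and \eqref{eq:pop}, we may assume that $\Sigma_n\to\Sigma$ and $\Delta_n\to\Delta$ uniformly, and that $\mu_n\to\mu$ vaguely on $(0,1)$. The Glivenko-Cantelli theorem for rectangles holds uniformly over distributions, so $\hat\Sigma\to\Sigma$ uniformly in probability. Now use Lemma~\ref{lem:weights} with $j=1$, for which $\tau=1$. It gives
\[
\|\hat\mu_n\|_{\hat\Sigma}\to1,\qquad \ip{\hat\mu_n-\mu_n}{Z_n}\to0
\]
in probability. By \eqref{eq:flat} and \eqref{eq:unit}, we also have $\hat\mu_n\to\mu$ vaguely in probability.

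Since $\theta_n(0)=0$, \eqref{eq:flat} shows that $1/s_n\lesssim n^{3/4}$. Splitting the integral according to whether $\theta_n\geq-\log n$, we get
\begin{equation}\label{eq:Delta}
\ip{\mu_n}{|\Delta_n|}\lesssim n^{-1/2}(\log n)\,\mu_n(0,1)+(ns_n)^{-1}\to0 .
\end{equation}
In particular $\Delta=0$ on the support of $\mu$.

The variable $\ip{\mu_n}{Z_n}$ is a sum of independent terms, each $O(n^{-1/4})$ by \eqref{eq:flat}. The Lindeberg theorem and Lemma~\ref{lem:conditions} show that $(Z_n,\ip{\hat\mu_n}{Z_n})$ converges in distribution to a centered Gaussian pair $(Z,\ell)$, with $Z$ continuous. By \eqref{eq:cov} and \eqref{eq:Delta}, for $u$ and $v$ in the support of $\mu$,
\begin{equation}\label{eq:limcov}
\mathrm{Cov}(Z(u),Z(v))=\Sigma(u,v),\qquad \mathrm{Cov}(Z(u),\ell)=\Sigma\mu(u),\qquad \mathrm{Var}(\ell)=1 .
\end{equation}
For the middle identity we used $\Sigma_n(u,v)\leq\bar v$ and \eqref{eq:pop} to discard the tails.

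Given the data, $(Z_n^*,\ip{\hat\mu_n}{Z_n^*})$ is Gaussian with covariances $\hat\Sigma$, $\hat\Sigma\hat\mu_n$ and $\|\hat\mu_n\|_{\hat\Sigma}^2$. These converge in probability to $\Sigma$, $\Sigma\mu$ and $1$, the tails now being discarded by Lemma~\ref{lem:conditions}. So this pair converges in distribution to a centered Gaussian pair $(Z^*,\ell^*)$ that also satisfies \eqref{eq:limcov}.

Pass to a subsequence along which $K_n$ converges in distribution jointly with all these quantities. Use an almost sure representation and apply Lemma~\ref{lem:stab}. We obtain
\[
p_n^0\to\Psi(Z,\ell),\qquad p(Z_n^*,\hat\Sigma,\hat\mu_n)\to\Psi(Z^*,\ell^*)
\]
in distribution, where $\Psi$ depends on its first argument only through the values on the support of $\mu$. By \eqref{eq:limcov} the two limits have the same law. The second sequence is exactly uniform, by Proposition~\ref{prop:gauss}(ii) applied conditionally on the data. This proves (i).

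For (ii), fix a null distribution whose contact set has positive measure. Then $\int\mathrm e^{\theta_n}\,\dd u\geq c$. Since $\mathrm e^{\theta_n}\leq1$, \eqref{eq:pop} implies that $c'\leq s_n\leq1$. On the original scale of measurement,
\[
\EE\int|\theta_n|\mathrm e^{\theta_n}\,\dd\hat H\leq\int|\theta_n|\mathrm e^{\theta_n}\,\dd(F_1+F_2)\to0
\]
by dominated convergence. Also $\|\mathrm e^{Z_n+\theta_n}\dd\hat H\|_{\hat\Sigma}\geq\mathrm e^{-\sup|Z_n|}s_n\|\hat\mu_n\|_{\hat\Sigma}$. Include $\int|\theta_n|\mathrm e^{\theta_n}\,\dd\hat H$ in the almost sure representation. The hypotheses of Lemma~\ref{lem:drift} then hold with $\nu_n=\dd\hat H$, and \eqref{eq:backtail} is supplied by Lemma~\ref{lem:stab}. Hence $\hat p-p_n^0\to0$ in probability.

For (iii), continuity implies that $F_1-F_2$ is bounded below by a positive constant on a set of positive $F_1$-probability. Thus $\log\int\mathrm e^{\hat D}\,\dd\hat H\to\infty$ in probability, and Lemma~\ref{lem:power} gives $\hat p\to0$ in probability.
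\end{proof}

\subsection{The power envelope and its attainment}
\label{sec:pfpower}

The function $h$ is Lipschitz and vanishes at $0$ and $1$, both of which belong to $B$. Hence $G$ also vanishes at $0$ and $1$, and has Lipschitz constant at most that of $h$.

\begin{proof}[Proof of Proposition~\ref{prop:power}(i)]
For $\delta>0$ let $G_\delta$ be the smallest concave function that is at least $h$ on the closed $\delta$-neighborhood of $B$ in $[0,1]$. Put $\chi=G_\delta'$, which is bounded, and $e_j=\int\chi\,\dd F_j$. Then $\lambda e_1+(1-\lambda)e_2=\int_0^1\chi\,\dd u=0$. Define $\tilde\PP_n$ in the same way as $\PP_{n,s}$, using the scores
\[
\tilde\psi_1=\psi_1-\lambda(\chi-e_1),\qquad \tilde\psi_2=\psi_2+(1-\lambda)(\chi-e_2).
\]
The difference between its marginal cdfs is
\[
(1+sT_n^{-1/2}\lambda e_1)(F_1-F_2)+sT_n^{-1/2}(h-G_\delta).
\]
On the neighborhood of $B$ we have $h\leq G_\delta$, and off it we have $F_1-F_2\leq-c$. Hence $\tilde\PP_n\in\mathcal P_0$ for large $n$.

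The scores are bounded, so the log likelihood ratio of $\PP_{n,s}$ to $\tilde\PP_n$ is asymptotically $N(-w^2/2,w^2)$ under $\tilde\PP_n$, where
\[
w^2=s^2\bigl\{\lambda\mathrm{Var}_{F_1}\chi+(1-\lambda)\mathrm{Var}_{F_2}\chi\bigr\}\leq s^2\int_0^1G_\delta'(u)^2\,\dd u .
\]
By the Neyman-Pearson lemma, the limiting power is at most $\Phi(w-q_\alpha)$. As $\delta\downarrow0$, the uniformly Lipschitz concave functions $G_\delta$ converge uniformly to $G$. Their derivatives converge boundedly almost everywhere, which proves the assertion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:power}(ii) and (iii)]
Consider independent samples first. For $a,b\geq0$ let $\tau_{a,b}(u)=\min\{au,b(1-u)\}$, and define
\[
\Lambda(x)=\min_{a+b=x}\ \max_{u\in B}\,\{h(u)-\tau_{a,b}(u)\},\qquad x\geq0 .
\]
This function is continuous and nonincreasing. It is positive on a bounded interval $[0,x_1)$ and zero thereafter. We claim that
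\begin{equation}\label{eq:area}
\int_0^{x_1}\Lambda(x)\,\dd x=d^2/2 .
\end{equation}
For $y>0$, let $a(y)$ and $b(y)$ be the smallest nonnegative numbers such that $h(u)\leq y+a(y)u$ and $h(u)\leq y+b(y)(1-u)$ on $B$. Then $\Lambda(x)\leq y$ if and only if $x\geq a(y)+b(y)$. So the left-hand side of \eqref{eq:area} equals $\int_0^\infty(a(y)+b(y))\,\dd y$. Moreover,
\[
\int_0^\infty a(y)\,\dd y=\int_0^\infty\max_{u\in[0,1]}\{G(u)-au\}\,\dd a=\int_0^\infty\!\!\int_0^1(G'(u)-a)_+\,\dd u\,\dd a=\frac12\int_0^1(G'(u))_+^2\,\dd u .
\]
The same calculation for $b(y)$ gives the contribution of the negative part of $G'$. This proves \eqref{eq:area}.

We now apply Lemma~\ref{lem:power} to $(\beta\hat D,\beta^2\hat\Sigma,\dd\hat H)$, with $K=1+2\beta^2$. Under $\PP_{n,s}$ we have $\hat D=sh+Z_n$ on $B$, where $Z_n=\hat D-\EE_{n,s}\hat D$. Fix $\delta>0$. By the Dvoretzky-Kiefer-Wolfowitz inequality, with probability at least $1-\delta$ the quantity $\sup|Z_n|$ is below a constant that depends only on $\delta$.

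Let $\kappa\geq0$ have mass $sx/\beta$, where $x<x_1$. Put $a=(\beta/s)\ip{\kappa}{1-\hat H}$ and $b=(\beta/s)\ip{\kappa}{\hat H}$, so that $a+b=x$. The formula for $\hat\Sigma$ gives
\[
\beta^2\hat\Sigma\kappa(u)\leq\beta s\bigl\{\tau_{a,b}(\hat H(u))+x/N\bigr\}.
\]
For fixed $s$ we have $\sup_u|\hat H(u)-u|\to0$ in probability. Also, $\int_B\chi\,\dd\hat H\to\int_B\chi\,\dd u$ in probability, uniformly over compact sets of continuous functions $\chi$. Therefore, uniformly in $x<x_1$,
\[
L(sx/\beta)\geq\min_{a+b=x}\log\int_B\mathrm e^{\beta s(h-\tau_{a,b})}\,\dd u-\beta\sup|Z_n|-o_{\PP}(1).
\]
The functions $h-\tau_{a,b}$ appearing here are uniformly Lipschitz. Their maxima over $B$ are positive, and so are attained in $B\cap(0,1)$. By Assumption~\ref{ass:local} and compactness, the intervals of any fixed radius around points of $B\cap(0,1)$ meet $B$ in sets whose measures are bounded away from zero.

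Hence there is a constant $c_\delta$, not depending on $s$, such that with probability at least $1-\delta-o(1)$,
\begin{equation}\label{eq:Lbound}
L(sx/\beta)\geq\beta s(\Lambda(x)-\delta)-c_\delta\quad\text{for all }x\in[0,x_1).
\end{equation}
Suppose that $\delta<\Lambda(0)$ and that $s$ is large, so that $L(0)-K\geq1$. Restrict the outer integral in Lemma~\ref{lem:power} to $[sx_1/\beta-1,sx_1/\beta]$. Using \eqref{eq:area}, we obtain
\[
-\log\hat p\geq s^2(d^2/2-\delta x_1)-c'_\delta s,
\]
where $c'_\delta$ does not depend on $s$. Since $\delta$ is arbitrary, (ii) follows.

With matched pairs, $\hat\Sigma(u,v)\leq\hat\Sigma(u,u)$, and $\hat\Sigma(u,u)\to u-C(u,u)$ in probability uniformly on $B$. Fix $u_0\in B\cap(0,1)$ with $h(u_0)>0$, and integrate over a small neighborhood of $u_0$ in $B$. The same argument gives \eqref{eq:Lbound} with
\[
\Lambda(x)=h(u_0)-x\{u_0-C(u_0,u_0)\},
\]
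where $x_1$ is now the zero of this function. Here $\int_0^{x_1}\Lambda=h(u_0)^2/[2\{u_0-C(u_0,u_0)\}]$. This can be made arbitrarily close to $d_0^2/2$, which proves (iii).
\end{proof}

\end{document}
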